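# Linear-Size Reachability Formulas for Timed Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The binary reachability relation of a timed automaton is definable in linear arithmetic over the integers and reals, but beyond one clock the known formulas have at least exponential size. We show that a defining formula of linear size can be computed in linear time. It is an existential formula preceded by a single universal quantifier, and its prenex form is longer by at most a logarithmic factor. The same holds for the complement of the relation. Unless NP = PSPACE, a polynomial-time construction cannot avoid the alternation: existential formulas are computable in polynomial time if and only if NP = PSPACE, and universal formulas need exponential size already for four clocks.

## I. Introduction

Alur and Dill [1] proved that reachability of a location in a timed automaton is PSPACE-complete. Their algorithm explores an exponentially large region graph without ever writing it down.

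For parametric verification one wants more, namely a description of all pairs of *configurations* that are joined by a run. Comon and Jurski [6] showed that this relation is effectively definable in linear arithmetic over the integers and reals. Quaas, Shirmohammadi and Worrell [18] made the result quantitative: their main theorem computes an existential defining formula in exponential time.

That construction, like its successor [12], writes out a description of an exponentially large automaton. Polynomial-size formulas are known for one clock [4] but, to our knowledge, not even for two. In this paper we remove the exponential blow-up for any number of clocks, with constants written in binary. We make two contributions.

- We compute, in **linear time**, an existential formula $\psi$ of **linear length** such that $\forall w\,\psi$ defines the reachability relation, where $w$ is one integer variable. We do the same for the complement. In prenex form the relation thus has both a $\forall\exists^*$ and an $\exists\forall^*$ definition of length $O(|\mathcal A|\log|\mathcal A|)$, where $|\mathcal A|$ is the size of the automaton (Theorem 11). The theorem of [18] is recovered along the way (Corollary 7).

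- We show that the linear length is optimal, and we determine the cost of dropping the leading quantifier. Existential formulas are computable in polynomial time if and only if NP = PSPACE. Universal formulas, and hence quantifier-free ones, need exponential length unconditionally (Theorem 12).

The construction has two steps. First we decide reachability between two configurations in nondeterministic space $O(|\mathcal A|)$. The clock values are arbitrary reals and cannot be stored, so the algorithm learns about them only through queries. A query either compares two fractional parts or tests an integer part for membership in an arithmetic progression.

The second step turns such an algorithm into a formula. We store a computation in one integer $w$ as a linked list. The cell with address $m$ consists of the lowest digits of $w$ in base $m$, and holds one machine configuration and the address of the next cell. Reading a cell takes a formula of linear length, and correctness of the list is a universal statement about adjacent cells. This gives the prefix $\exists\forall^*$. Closure of nondeterministic space under complement gives the dual prefix.

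### A. Related Work

Other proofs of the Comon–Jurski theorem, and extensions to pushdown models, are due to Dima [9], Dang [7], and Clemente and Lasota [5]. The closest work after [18] is that of Fränzle, Quaas, Shirmohammadi and Worrell [12], who give a short construction of an existential formula of exponential size. We use their clock memorisation trick (Lemma 1). From [12] and [18] we also take the idea of recovering the integer part of a clock by counting integer crossings after its last reset.

Clemente, Hofman and Totzke [4] compute existential formulas in polynomial time for one-clock automata. The PSPACE-hardness theorem of Fearnley and Jurdziński [10] rules this out for two clocks unless NP = PSPACE.

Repeated squaring [20] describes exponentially long paths by short formulas, but uses an unbounded number of alternations. Grädel [14] and Haase [15] proved that Presburger sentences with one alternation are NEXPTIME-hard, by coding exponentially long objects in the residues of an integer. We owe this use of the Chinese remainder theorem to them. Their constructions are polynomial-time reductions to sentences, whereas we need unbounded free variables and linear length. Our addition is to store pointers in the residues, so that the formula never has to recognise or enumerate primes. Defining bounded multiplication recursively with reused variables is a classical technique [11].

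### B. Organisation

Section II fixes notation and describes the result. Section III characterises reachability by certificates, Section IV builds the formula, and Section V proves the lower bounds. Three routine verifications are in the appendix.

## II. Main Definitions and Results

### A. Timed Automata

A *timed automaton* $\mathcal A$ has a finite set of locations, clocks $x_1,\dots,x_n$ with $n\ge1$, and a finite set of edges. An edge consists of a source location, a guard, a set of clocks to be reset, and a target location. A *guard* is a conjunction of atoms $x_i-x_j\sim c$, where $0\le i,j\le n$, $c\in\mathbb Z$ and ${\sim}\in\{<,\le,=,\ge,>\}$. Here $x_0$ stands for $0$. Thus diagonal constraints are allowed.

A *configuration* $\langle\ell,\nu\rangle$ is a location together with a valuation $\nu\in\mathbb R_{\ge0}^n$. We give every vector an extra coordinate $0$ with value $0$. A *delay* of length $\delta\ge0$ adds $\delta$ to every clock. A *discrete transition* follows an edge whose guard holds and sets the specified clocks to $0$. A *run* is a finite sequence of such steps, and its *duration* is the sum of its delays. Unlike [18], we do not assume that some clock is never reset.

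The size $|\mathcal A|$ is the length of a bit string listing the locations, clocks and edges, with names and constants in binary. Let $N_i$ be the largest $|c|$ in an atom mentioning clock $i$, or $0$ if there is none. Clocks have distinct names and an atom mentions at most two clocks, so

$$n\log n+\sum_{i=1}^n\log(N_i+2)=O(|\mathcal A|).\tag{1}$$

### B. Linear Arithmetic

We work in the two-sorted language $\mathcal L_{\mathbb R,\mathbb Z}$ of [18]. Terms of each sort, integer or real, are built from variables and constants by $+$ and $-$. Atoms are inequalities between terms of the same sort, and congruences between integer terms modulo a constant.

A formula is *existential* if it is built from quantifier-free formulas by $\wedge$, $\vee$ and $\exists$. *Universal* formulas are defined dually. Satisfiability of existential formulas is in NP [18, Proposition 1].

The *length* of a formula is measured in bits, with constants and variable indices in binary. A variable may be bound more than once. Renaming bound variables apart, as needed for prenex form, turns length $\lambda$ into $O(\lambda\log\lambda)$.

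We write $\mathrm{frac}(t)=t-\lfloor t\rfloor$. For all reals $t,t'$,

$$\lfloor t-t'\rfloor=\begin{cases}\lfloor t\rfloor-\lfloor t'\rfloor-1&\text{if }\mathrm{frac}(t)<\mathrm{frac}(t'),\\ \lfloor t\rfloor-\lfloor t'\rfloor&\text{otherwise.}\end{cases}\tag{2}$$

### C. Definability of the Reachability Relation

We represent valuations $\nu,\nu'$ by the tuples
$$\boldsymbol z=\lfloor\nu\rfloor,\quad \boldsymbol r=\mathrm{frac}(\nu),\quad \boldsymbol z'=\lfloor\nu'\rfloor,\quad \boldsymbol r'=\mathrm{frac}(\nu').$$
A formula $\varphi(\boldsymbol z,\boldsymbol r,\boldsymbol z',\boldsymbol r')$ *defines reachability from $\ell$ to $\ell'$* if, for all $\nu,\nu'$, it holds of these tuples exactly when $\mathcal A$ has a run from $\langle\ell,\nu\rangle$ to $\langle\ell',\nu'\rangle$. Our main result, Theorem 11, computes such a formula in time $O(|\mathcal A|)$.

The following example shows how much arithmetic a small automaton can contain.

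**Example 1.** For $K\ge3$, let $\mathcal A_K$ have clocks $x_1,\dots,x_4$ and the following edges.

| Edge | Guard | Reset |
|---|---|---|
| $\ell_0\to\ell_0$ | $x_2=1$ | $x_2$ |
| $\ell_0\to\ell_1$ | $x_2=1\wedge x_1<K$ | $x_2$ |
| $\ell_1\to\ell_1$ | $x_1=K$ | $x_1$ |
| $\ell_1\to\ell_1$ | $x_2=K$ | $x_2$ |
| $\ell_1\to\ell_1$ | $x_3=K+1\wedge 0<x_2<K$ | $x_3$ |
| $\ell_1\to\ell_2$ | $x_3=K+1\wedge x_2=K$ | $x_2$ |
| $\ell_2\to\ell_1$ | $x_1=K$ | $x_1,x_3$ |
| $\ell_1\to\ell_3$ | $x_1=K\wedge x_2\le K\wedge x_3\le K+1$ | $x_1,x_2,x_3$ |

Its size is $O(\log K)$. For an integer $t\ge1$, the configuration $\langle\ell_3,(0,0,0,tK)\rangle$ is reachable from $\langle\ell_0,\boldsymbol0\rangle$ if and only if $t$ is not a multiple of $\mathrm{lcm}(2,\dots,K)$. We verify this in Appendix C.

## III. Regions and Certificates

In this section we fix $\mathcal A$ and locations $\ell,\ell'$.

### A. Clock Memorisation

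Following [12], extend $\mathcal A$ to an automaton $\mathcal B$ with new clocks $y_0,\dots,y_n$ and a new location $\iota$. For each $1\le i\le n$ there is an unguarded loop on $\iota$ resetting $x_i$ and $y_i$. There is also an unguarded edge from $\iota$ to $\ell$ resetting $y_0$.

Number the clocks $x_1,\dots,x_n,y_0,\dots,y_n$ from $1$ to $k=2n+1$. Call $\mu\in\mathbb R^k$ *attainable* if $\mathcal B$ has a run from $\langle\iota,\boldsymbol0\rangle$ to $\langle\ell',\mu\rangle$. Given valuations $\nu,\nu'$ and $T\in\mathbb R$, put
$$\mu(T)=(\nu'_1,\dots,\nu'_n,\;T,\;\nu_1+T,\dots,\nu_n+T).$$

**Lemma 1** ([12]). *$\mathcal A$ has a run of duration $T$ from $\langle\ell,\nu\rangle$ to $\langle\ell',\nu'\rangle$ if and only if $\mu(T)$ is attainable.*

*Proof.* In $\iota$ we always have $x_i=y_i$ for $1\le i\le n$. Every valuation of the $x_i$ can be produced there, by resetting the pairs in decreasing order of their intended values. After leaving $\iota$, the automaton behaves as $\mathcal A$. From then on $y_0$ is the time since leaving, and $y_i-y_0$ is the value that $x_i$ had on leaving. ∎

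The *shape* of $\mu\in\mathbb R^k$ is the total preorder on $\{0,\dots,k\}$ given by $\mathrm{frac}(\mu_i)\le\mathrm{frac}(\mu_j)$. The next lemma is an instance of the familiar invariance of runs under automorphisms of $(\mathbb R,<,+1)$; see, e.g., [2].

**Lemma 2.** *If $\tilde\mu$ is attainable and $\mu$ has the same shape and the same integer parts, then $\mu$ is attainable.*

*Proof.* The assignment $\mathrm{frac}(\tilde\mu_i)\mapsto\mathrm{frac}(\mu_i)$ for $0\le i\le k$, together with $1\mapsto1$, is well defined and strictly increasing. Interpolate it linearly and extend it by $f(t+1)=f(t)+1$. This gives an increasing bijection $f$ of $\mathbb R$ with $f(0)=0$ and $f(\tilde\mu_i)=\mu_i$.

Take a run attaining $\tilde\mu$, and let $\tau_p$ be the time remaining after its $p$-th configuration. Change the delays so that this time becomes $f(\tau_p)$. All clocks start at $0$, so every expression tested by a guard has the form $\tau_p-\tau_{p'}$, where $p,p'$ depend only on the sequence of steps. For an integer $c$ we have $\tau_p\sim\tau_{p'}+c$ if and only if $f(\tau_p)\sim f(\tau_{p'})+c$. Hence all guards still hold.

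The final value $\tilde\mu_i$ equals $\tau_p$, where $p$ is the position just after the last reset of clock $i$, or the initial position if there is none. It therefore becomes $f(\tilde\mu_i)=\mu_i$. ∎

### B. The Region Graph

The *region* of a valuation $\mu$ of $\mathcal B$ consists of its shape, the numbers $\min(\lfloor\mu_i\rfloor,N_i+1)$, and the truth values of all atoms occurring in guards. Here $N_i=0$ for the new clocks. Note that the shape covers all clocks, however large their values.

A delay $\delta$ from $\mu$ is *short* if $0<\delta\le1-\max_i\mathrm{frac}(\mu_i)$. A clock *ticks* in a short delay if its value at the end is an integer. Its integer part then increases by one, and otherwise it is unchanged. Every delay splits into finitely many short ones, so from now on runs of $\mathcal B$ use only short delays.

The vertices of the *region graph* $G$ are the pairs of a location and a region. Its edges are the images of short delays and discrete transitions, labelled with the clocks that tick and the clocks that are reset. The *initial vertex* is that of $\langle\iota,\boldsymbol0\rangle$. We need the following variant of the region construction of [1].

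**Lemma 3.** *The labelled paths of $G$ from the initial vertex are exactly the images of the runs from $\langle\iota,\boldsymbol0\rangle$. A vertex can be stored, and its outgoing edges generated, in space $O(|\mathcal A|)$.*

*Proof.* It suffices for the first claim that the available labels and successor vertices depend only on the current vertex.

There are two kinds of short delay, and both are always available. In a non-maximal one, nothing ticks, and the clocks with fractional part $0$, if any, become the least class with positive fractional part. In the maximal one, the clocks with greatest fractional part tick and get fractional part $0$, while the others get positive fractional parts in their old order. For a discrete transition, the region decides the guard, and the reset clocks get integer and fractional part $0$.

In each case the label, the new shape and the new truncated integer parts are determined. These data decide every comparison of clock $i$ with an integer of absolute value at most $N_i$. An atom on two clocks keeps its truth value unless one of them is reset, in which case it reduces to such a comparison. So the new region is determined.

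The space bound follows from (1) and these update rules, if a shape is stored as a list of ranks. ∎

Fix $M=2^{\kappa|\mathcal A|}$, with $\kappa$ an absolute constant, such that $G$ has at most $M$ vertices.

### C. Certificates

Paths may be empty and may repeat vertices. In a graph with edge weights in $\{0,1\}$, call $(a,d)$ a *lasso from $q$ to $q'$* if, for some vertex $v$, there are a path of weight $a$ from $q$ to $q'$ through $v$ and a closed path of weight $d$ at $v$. The next lemma is a weak form of Chrobak's normal form [3]. Appendix A contains a proof.

**Lemma 4.** *Suppose the graph has at most $M$ vertices. It has a path of weight $t$ from $q$ to $q'$ if and only if $t\in a+d\mathbb N$ for some lasso $(a,d)$ from $q$ to $q'$ with $a\le2M^2$ and $d\le M$.*

We cut a run at the last resets of the clocks and apply the lemma to each piece. A *certificate* consists of

- an ordering $i_1,\dots,i_k$ of the clocks of $\mathcal B$, to which we append $i_{k+1}=0$;
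- vertices $q_1,\dots,q_{k+1}$ of $G$;
- natural numbers $a_j\le2M^2$ and $d_j\le M$ for $1\le j\le k$.

Let $G_j$ be the subgraph of $G$ formed by the edges that reset none of $i_1,\dots,i_j$. An edge of $G_j$ has weight $1$ if clock $i_j$ ticks on it, and weight $0$ otherwise. The certificate is *valid* if

1. $q_1$ is reachable from the initial vertex, and $q_{k+1}$ has location $\ell'$;
2. for each $j\le k$, clock $i_j$ is zero in $q_j$, and $(a_j,d_j)$ is a lasso from $q_j$ to $q_{j+1}$ in $G_j$.

A vector $\mu\in\mathbb R^k$ *matches* the certificate if it has the shape recorded in $q_{k+1}$ and
$$\lfloor\mu_{i_j}-\mu_{i_{j+1}}\rfloor\in a_j+d_j\mathbb N\qquad(1\le j\le k).\tag{3}$$
Note that (3) implies $\mu_{i_1}\ge\dots\ge\mu_{i_k}\ge0$.

**Proposition 5.** *A vector is attainable if and only if it matches a valid certificate.*

*Proof.* Consider a run ending with valuation $\mu$, and positions $p_1\le\dots\le p_{k+1}$ in it, the last being its end. Suppose that for each $j\le k$, clock $i_j$ is zero at $p_j$ and is not reset afterwards. Then the time remaining at $p_j$ is $\mu_{i_j}$. The segment from $p_j$ to $p_{j+1}$ therefore lasts $\mu_{i_j}-\mu_{i_{j+1}}$, and

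$$\text{its image is a path in $G_j$ of weight }\lfloor\mu_{i_j}-\mu_{i_{j+1}}\rfloor.\tag{4}$$

Suppose that $\mu$ is attained by some run. For each clock take the position just after its last reset, or the initial position if it is never reset. Order the clocks by these positions, breaking ties arbitrarily, and let $q_j$ be the vertex at $p_j$. By (4) and Lemma 4 there are lassos $(a_j,d_j)$ completing a valid certificate that $\mu$ matches.

Conversely, suppose that $\mu$ matches a valid certificate. By Lemma 4, each $G_j$ has a path from $q_j$ to $q_{j+1}$ of weight $\lfloor\mu_{i_j}-\mu_{i_{j+1}}\rfloor$. Concatenate these paths after a path from the initial vertex to $q_1$. By Lemma 3 the result is the image of a run, which attains some $\tilde\mu$ with the same shape as $\mu$. Applying (4) to this run gives
$$\lfloor\tilde\mu_{i_j}-\tilde\mu_{i_{j+1}}\rfloor=\lfloor\mu_{i_j}-\mu_{i_{j+1}}\rfloor\qquad(1\le j\le k).$$
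Since the shapes agree, (2) and downward induction on $j$ yield $\lfloor\tilde\mu_{i_j}\rfloor=\lfloor\mu_{i_j}\rfloor$ for all $j$. By Lemma 2, $\mu$ is attainable. ∎

### D. Choice of Duration

The duration $T$ is not among the free variables of our formula. We cannot simply quantify over it, as that would add an alternation in front of $\forall w$. Instead we show that it can be chosen from a small set.

A *duration code* is a tuple $\theta=(e_1,\dots,e_6,c)$ with $e_1,\dots,e_6\in\{0,\dots,n\}$, $c\in\mathbb Z$ and $|c|\le4M^2+8$. Given $\nu,\nu'$, it denotes the number
$$T_\theta=z'_{e_1}-z_{e_2}+\tfrac12\big(c+r'_{e_3}-r_{e_4}+r'_{e_5}-r_{e_6}\big).$$

**Lemma 6.** *$\mathcal A$ has a run from $\langle\ell,\nu\rangle$ to $\langle\ell',\nu'\rangle$ if and only if, for some duration code $\theta$, the vector $\mu(T_\theta)$ matches a valid certificate.*

*Proof.* Sufficiency follows from Proposition 5 and Lemma 1. For necessity, take a run and let $T$ be its duration, so that $\mu(T)$ is attainable. We first arrange that
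$$|T-(\nu'_{e_1}-\nu_{e_2})|\le2M^2+1\quad\text{for some }e_1,e_2\in\{0,\dots,n\}.\tag{5}$$

If some clock $x_e$ is not reset, then $T=\nu'_e-\nu_e$ and (5) holds. Otherwise $T\ge\nu'_e$, where $\nu'_e$ is the largest coordinate of $\nu'$. If equality holds then so does (5), so assume $T>\nu'_e$.

Take a valid certificate matched by $\mu(T)$. Its ordering lists the coordinates in non-increasing order. Hence $i_1,\dots,i_{n+1}$ are the $y$-clocks, and (3) for $j=n+1$ reads
$$\lfloor T-\nu'_e\rfloor=a_{n+1}+g\,d_{n+1}\quad\text{for some }g\in\mathbb N.$$
Subtract the integer $g\,d_{n+1}$ from $T$. This changes neither the shape of $\mu(T)$ nor any other difference in (3). So the new $\mu(T)$ matches the same certificate, and (5) holds with $e_1=e$ and $e_2=0$.

Next let $C=\{r'_i-r_j:0\le i,j\le n\}+\mathbb Z$, a discrete set containing $\mathbb Z$. A difference of two coordinates of $\mu(T)$, including coordinate $0$, is either independent of $T$ or equal to $\pm(T+\nu_j-\nu'_i)$. Its floor is thus constant between consecutive points of $C$. By (2), so are the shape and the integer parts of $\mu(T)$.

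Put $T^*=T$ if $T\in C$. Otherwise let $T^*$ be the midpoint of the two points of $C$ adjacent to $T$. By Lemma 2, $\mu(T^*)$ is attainable, so it matches a valid certificate. In both cases $2T^*$ is a sum of two elements of $C$. Hence $T^*$ has the form of $T_\theta$, with $e_1,e_2$ as in (5) and $c$ an integer. Finally, (5) and $|T^*-T|<1$ give $|c|\le2(2M^2+3)+2=4M^2+8$. ∎

This already yields the main theorem of [18], in the quantifier-free form announced there without proof. The construction in [12] comes close to this form.

**Corollary 7.** *A quantifier-free formula defining reachability from $\ell$ to $\ell'$ can be computed in time $2^{O(n|\mathcal A|)}$.*

*Proof.* There are $2^{O(n|\mathcal A|)}$ pairs of a duration code and a certificate, and validity can be tested by graph search in time $2^{O(|\mathcal A|)}$. For fixed $\theta$, each difference of coordinates of $\mu(T_\theta)$ has the form $Z+R/2$, where $Z$ is an integer term and $R$ is a real term bounded by an absolute constant. A case distinction on $\lfloor R/2\rfloor$, together with (2), expresses matching by a quantifier-free formula of polynomial length. Take the disjunction over all codes and valid certificates. ∎

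## IV. From Linear Space to Linear Length

### A. Query Machines

A *query machine* is a nondeterministic multitape Turing machine with a fixed number of *query registers*. Each register holds a natural number. The machine can clear it or append a binary digit to it, and its bit length counts towards the space used.

The input is $(\mathcal A,\ell,\ell')$. Two valuations $\nu,\nu'$ serve as an oracle. When the registers hold a duration code $\theta$ (with a separate sign for $c$), indices $i,j\in\{0,\dots,k\}$ and numbers $a,d$, the machine can branch on either of two questions about $\mu=\mu(T_\theta)$:

- **(Q1)** Is $\mathrm{frac}(\mu_i)\le\mathrm{frac}(\mu_j)$?
- **(Q2)** Is $\lfloor\mu_i-\mu_j\rfloor\in a+d\mathbb N$?

A query with an argument out of range is answered negatively.

**Proposition 8.** *There are two fixed query machines $\mathcal M^+$ and $\mathcal M^-$, using space $O(|\mathcal A|)$ on every computation, with the following property. If $\mathcal A$ has a run from $\langle\ell,\nu\rangle$ to $\langle\ell',\nu'\rangle$, then $\mathcal M^+$ accepts and $\mathcal M^-$ does not. Otherwise $\mathcal M^-$ accepts and $\mathcal M^+$ does not.*

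*Proof.* A whole certificate is too large to store, so $\mathcal M^+$ guesses and checks it piece by piece. It rejects as soon as a check fails.

1. Guess a duration code $\theta$ and an ordering $i_1,\dots,i_k$.
2. Walk in $G$ from the initial vertex to some vertex $q_1$.
3. For $j=1,\dots,k$, do the following.
   - Check that clock $i_j$ is zero in $q_j$.
   - Walk in $G_j$ from $q_j$ to some vertex $v$, then from $v$ back to $v$, and then from $v$ to some vertex $q_{j+1}$.
   - While walking, count the total weight $a$ of the first and third walks and the weight $d$ of the second. Reject as soon as $a>2M^2$ or $d>M$.
   - Check (3) for this $j$ by one query (Q2), and discard $a$, $d$ and $v$.
4. Check that $q_{k+1}$ has location $\ell'$ and, by queries (Q1), that it records the shape of $\mu(T_\theta)$.

Correctness is Lemma 6. At any time the machine stores $\theta$, the ordering, and a constant number of vertices and counters. By (1) and Lemma 3 this takes space $O(|\mathcal A|)$.

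For $\mathcal M^-$ we use the theorem of Immerman [16] and Szelepcsényi [21] in the following form. Given a deterministic edge test for a graph on bit strings of length $b$, a nondeterministic machine can certify, with $O(b)$ additional space, that no target vertex is reachable from a given source. Apply this to the configuration graph of $\mathcal M^+$ for the given input and oracle, with the accepting configurations as targets. An edge test needs space $O(|\mathcal A|)$ and at most one query. ∎

### B. Concise Relations

From now on $s=\kappa'|\mathcal A|$, for a sufficiently large absolute constant $\kappa'$. Functions and relations may depend on $\boldsymbol z,\boldsymbol r,\boldsymbol z',\boldsymbol r'$, which range over representations of valuations.

Call a total function *concise* if its graph has an existential definition of length $O(s)$. Call a relation *concise* if both it and its complement have such definitions. We require that, apart from $\boldsymbol z,\boldsymbol r,\boldsymbol z',\boldsymbol r'$, these formulas use only a constant number of variable names, each of constant length.

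Conciseness is preserved by any fixed number of compositions and Boolean operations, since
$$R(f(u))\iff\exists v\,\big(v=f(u)\wedge R(v)\big),\qquad \neg R(f(u))\iff\exists v\,\big(v=f(u)\wedge\neg R(v)\big).$$
The next lemma is proved in Appendix B.

**Lemma 9.** *The following are concise:*

1. *for $b=O(s)$, the functions sending integers $(u,m)$ to $\lfloor u/m\rfloor$ and to $u\bmod m$ when $0<m<2^b$, and to $0$ otherwise;*
2. *the answers to (Q1) and (Q2), as relations in the contents of the query registers, for contents below $2^s$.*

In part 1 only the divisor is bounded. The dividend $u$ is arbitrary.

### C. Storing a Path in an Integer

**Lemma 10.** *Fix $h\ge1$ and let $V=\{0,\dots,2^s-1\}^h$. Let $\mathit{Step}\subseteq V\times V$ and $\mathit{Fin}\subseteq V$ be concise, and let $\boldsymbol c_0\in V$. There is a concise relation $\mathit{Ok}(w,m)$ on integers such that $\exists w\,\forall m\,\mathit{Ok}(w,m)$ holds if and only if some $\mathit{Step}$-path leads from $\boldsymbol c_0$ to an element of $\mathit{Fin}$.*

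*Proof.* Put $P=4^{hs}$. For $0\le e\le h$ let
$$D_e(m)=\lfloor w/m^e\rfloor\bmod m\quad\text{if }0<m<2P,$$
and let $D_e(m)=0$ otherwise. Thus $D_e(m)$ is a digit of $w$ in base $m$. It is obtained by $e$ quotients and one remainder, so it is a concise function of $(w,m)$ by Lemma 9. Define
$$\mathrm{next}(m)=P+D_0(m),\qquad \mathrm{val}(m)=(D_1(m),\dots,D_h(m)).$$
Call $m$ *live* if either $m=P$, or $m$ is odd, $P<m<2P$ and $D_0(m)\ne0$.

Let $\mathit{Ok}(w,m)$ be the conjunction of the following conditions:

- $\mathrm{val}(P)=\boldsymbol c_0$;
- if $m$ is live, then $\mathrm{val}(m)\in V$;
- if $m$ is live and $\mathrm{val}(m)\notin\mathit{Fin}$, then $\mathrm{next}(m)$ is live, $\mathrm{next}(m)>m$, and $\mathit{Step}\big(\mathrm{val}(m),\mathrm{val}(\mathrm{next}(m))\big)$ holds.

This is a fixed combination of concise functions, concise relations and numerals of $O(s)$ bits. Hence it is concise.

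Suppose that $\forall m\,\mathit{Ok}(w,m)$ holds. Start at the live address $P$ and follow $\mathrm{next}$ as long as the current value is not in $\mathit{Fin}$. The addresses stay live, increase strictly, and are below $2P$, so the process stops. The values read form the required path.

Conversely, let $\boldsymbol c_0,\dots,\boldsymbol c_t$ be a shortest such path, so that $t<|V|=\sqrt P$. For $x\ge21$ there are more than $3x/(5\ln x)$ primes in $(x,2x]$ [19, Corollary 3]. This exceeds $\sqrt x$ for $x\ge64$. We can therefore choose
$$P=m_0<m_1<\dots<m_t<2P$$
with $m_1,\dots,m_t$ prime. Let $Q$ be the product of all other odd integers in $(P,2P)$.

The numbers $m_0,\dots,m_t,Q$ are pairwise coprime. Indeed $m_0$ is a power of two, the others are odd, and a prime $m_j>P$ has no positive multiple below $2P$ other than itself. By the Chinese remainder theorem we may take $w\equiv0\pmod Q$ and prescribe $w$ modulo each $m_j^{h+1}$. This prescribes the digits $D_0(m_j),\dots,D_h(m_j)$. We choose them so that
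$$\mathrm{val}(m_j)=\boldsymbol c_j,\qquad D_0(m_j)=\begin{cases}m_{j+1}-P&\text{if }j<t,\\1&\text{if }j=t.\end{cases}$$
These are legitimate digits, since they are below $P\le m_j$.

Each $m_j$ is live, because $D_0(m_j)\ne0$. Every other odd $m$ in $(P,2P)$ divides $w$ and so is not live. Hence the live addresses are exactly $m_0,\dots,m_t$, and $\mathit{Ok}(w,m)$ holds for all $m$. ∎

**Example 2.** Take $h=1$ and, for illustration, $P=8$. To store the sequence $2,7,4$ at the addresses $8,11,13$, choose $w$ with
$$w\equiv3+2\cdot8\pmod{8^2},\qquad w\equiv5+7\cdot11\pmod{11^2},\qquad w\equiv1+4\cdot13\pmod{13^2}.$$
Then $\mathrm{next}(8)=11$ and $\mathrm{next}(11)=13$. The further condition $w\equiv0\pmod{9\cdot15}$ ensures that $9$ and $15$ are not live.

### D. Reachability Formula

We can now assemble the formula.

**Theorem 11.** *Given a timed automaton $\mathcal A$ and locations $\ell,\ell'$, one can compute in time $O(|\mathcal A|)$ two existential formulas $\psi^+$ and $\psi^-$ of $\mathcal L_{\mathbb R,\mathbb Z}$, of length $O(|\mathcal A|)$, with the following property. Their free variables are $\boldsymbol z,\boldsymbol r,\boldsymbol z',\boldsymbol r'$ and one integer variable $w$, and each of*
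$$\forall w\,\psi^+\qquad\text{and}\qquad\exists w\,\neg\psi^-$$
*defines reachability from $\ell$ to $\ell'$. In particular, reachability has prenex definitions of length $O(|\mathcal A|\log|\mathcal A|)$ with prefix $\forall\exists^*$ and with prefix $\exists\forall^*$.*

*Proof.* Let $\mathcal M$ be either machine of Proposition 8. Regard its tape symbols as digits in a fixed base $\beta$, a power of two, with the blank as $0$. Represent each tape by two numbers, for the part left of the head and for the rest, with the least significant digits nearest the head. Together with the control state and the query registers, a configuration is then an $h$-tuple of natural numbers, for a constant $h$. For large enough $\kappa'$, all reachable configurations lie in $V=\{0,\dots,2^s-1\}^h$.

Every tape or register operation is described by a fixed quantifier-free formula. For instance, reading $\alpha$, writing $\alpha'$ and moving right turns a pair $(u,v)$ into $(u',v')$ with $u'=\beta u+\alpha'$ and $v=\beta v'+\alpha$. So the step relation of $\mathcal M$ on $V$ is a fixed Boolean combination of such formulas, range conditions, and the answers to (Q1) and (Q2). It is concise by Lemma 9. The set of accepting configurations is also concise.

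Apply Lemma 10 with $\boldsymbol c_0$ the initial configuration on input $(\mathcal A,\ell,\ell')$. We obtain concise relations $\mathit{Ok}^+$ and $\mathit{Ok}^-$ such that
$$\mathcal M^\pm\text{ accepts}\iff\exists w\,\forall m\,\mathit{Ok}^\pm(w,m).$$
Using the existential definitions of their complements, put
$$\psi^+=\exists m\,\neg\mathit{Ok}^-(w,m),\qquad\psi^-=\exists m\,\neg\mathit{Ok}^+(w,m).$$
Then $\forall w\,\psi^+$ says that $\mathcal M^-$ does not accept, and $\exists w\,\neg\psi^-$ says that $\mathcal M^+$ accepts. By Proposition 8, both define reachability.

It remains to bound the running time. Each formula is a fixed template filled with a constant number of pieces of three kinds: the multiplication formulas (6), the selector formulas (7), and numerals of $O(s)$ bits. The first two kinds can be printed in time linear in their length. The numerals are simple bounds, such as $k$, $2^s$, $P$ and $4M^2+8$, and the entries of $\boldsymbol c_0$. The latter are obtained by transcribing the input symbol by symbol, since $\beta$ is a power of two. ∎

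Having both polarities is useful. For example, let $\mathcal A$ and $\mathcal A'$ have the same clocks. Inclusion of a reachability relation of $\mathcal A$ in one of $\mathcal A'$ says that
$$\forall w\,\forall w'\,\big(\psi^-_{\mathcal A}(w)\vee\psi^+_{\mathcal A'}(w')\big)$$
holds for all pairs of valuations. This sentence has linear length and only one alternation, no more than the sentence obtained from the exponential formulas of [18].

## V. Lower Bounds

**Theorem 12.**

1. *For every $b$ there is a one-clock automaton of size $O(b)$, with two locations, such that every formula defining reachability from the first to the second has length at least $b$.*
2. *Existential formulas defining reachability can be computed in polynomial time for all timed automata if and only if NP = PSPACE. The same equivalence holds for two-clock automata.*
3. *For $K=2^b$, the four-clock automaton $\mathcal A_K$ has size $O(b)$, and every universal formula defining reachability from $\ell_0$ to $\ell_3$ in it has length $2^{\Omega(b)}$.*

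Part 1 follows by counting. An automaton with a single edge, guarded by $x_1=c$ and resetting nothing, has the relation $\nu_1\le c\le\nu'_1$. These relations are distinct for $0\le c<2^b$, and there are fewer than $2^b$ bit strings of length below $b$. We prove the other two parts in turn.

### A. Existential Formulas

Reachability in two-clock timed automata with binary constants is PSPACE-hard [10]. A polynomial-time construction would reduce it to satisfiability of existential formulas, which is in NP.

Conversely, assume NP = PSPACE. Certificates have polynomial length, and their validity does not depend on $\nu,\nu'$. By guessing walks as in Proposition 8, validity is decidable in nondeterministic polynomial space, and hence in NP. The Cook–Levin construction then gives, in polynomial time, an existential formula over $\{0,1\}$-valued variables stating that a bit string encodes a valid certificate.

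The numbers in the certificate are existentially definable from its bits by repeated doubling. That $\mu(T_\theta)$ matches the certificate is expressed using $O(k^2)$ copies of the formulas from Lemma 9(2). Quantify existentially over the bits and the duration code $\theta$. By Lemma 6 the result defines reachability. This proves part 2.

### B. Universal Formulas

We use the fact that the first missing duration can be doubly exponential. The same phenomenon underlies the hardness results of [18] and [8].

A satisfiable existential formula of length $\lambda$ has a solution whose integer components have $\lambda^{O(1)}$ bits. To see this, pass to prenex form and fix the truth values of the atoms according to some solution. After congruences and their negations are removed using fresh variables, the integer atoms form a system of linear inequalities without real variables. A solvable system of this kind has an integer solution of polynomial bit length [13].

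Now let $b\ge3$, and let $\varphi$ be a universal formula of length $\lambda$ defining reachability from $\ell_0$ to $\ell_3$ in $\mathcal A_K$. Conjoin $\neg\varphi$ with $z'_4>0$, with $z'_4\equiv0\pmod K$, and with equations setting all other free variables to $0$. This gives an existential formula of length $O(\lambda+b)$.

By Example 1, its solutions are those in which $z'_4$ is a positive multiple of $K\cdot\mathrm{lcm}(2,\dots,K)$. We have $\mathrm{lcm}(2,\dots,K)\ge2^K$ for $K\ge7$ [17], so every solution needs at least $K=2^b$ bits. Thus $2^b\le(\lambda+b)^{O(1)}$, and $\lambda=2^{\Omega(b)}$. This proves part 3 and completes the proof of Theorem 12. ∎

## VI. Conclusion

One additional quantifier reduces the known bound on the size of reachability formulas for timed automata from exponential to linear. This does not make reachability easier to decide, since the quantified integer may need exponentially many bits. It shows that the relation can be written down in linear arithmetic as compactly as the automaton itself, with the least amount of alternation that a polynomial-time construction can have unless NP = PSPACE.

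Lemma 10 does not refer to clocks, and it may be of use for other models whose reachability relations are definable in linear arithmetic. We leave open whether the logarithmic factor in the prenex form is necessary, and whether the unconditional lower bound holds with fewer than four clocks.

## Appendix

### A. Proof of Lemma 4

Given a lasso $(a,d)$, repeating its closed path yields every weight in $a+d\mathbb N$.

Conversely, take a path of weight $t$ from $q$ to $q'$. If $t<M$, use the lasso $(t,0)$. Otherwise consider the $M+1$ positions at which the accumulated weight first equals $0,1,\dots,M$. Two of them carry the same vertex $v$. So there is a closed path at $v$ of some weight $d$ with $1\le d\le M$.

Among the paths from $q$ to $q'$ through $v$ whose weight is congruent to $t$ modulo $d$, choose one of least weight $a$. Then $a\le t$, so $t\in a+d\mathbb N$. Split this path at an occurrence of $v$, and suppose that one of the two parts has weight at least $Md$. Consider the $Md+1$ positions of that part at which its accumulated weight first equals $0,\dots,Md$. Two of them agree in both the vertex and the weight modulo $d$. Deleting the segment between them contradicts minimality. Hence $a<2Md\le2M^2$. ∎

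### B. Proof of Lemma 9

*Part 1.* Let $\mathit{Mul}_0(m,q,v)$ be $m=0\wedge v=0$, and let $\mathit{Mul}_{e+1}(m,q,v)$ be

$$\exists m'\,\exists v'\,\Big[\big((m=2m'\wedge v=2v')\vee(m=2m'+1\wedge v=2v'+q)\big)\wedge\mathit{Mul}_e(m',q,v')\Big],\tag{6}$$

where $2t$ abbreviates $t+t$. By induction, $\mathit{Mul}_e(m,q,v)$ holds if and only if $0\le m<2^e$ and $v=mq$. Exchange the names $(m,v)$ and $(m',v')$ from one level to the next. Each level then has constant length, so $\mathit{Mul}_b$ has length $O(b)$.

For $0<m<2^b$, the quotient $q$ and remainder $\rho$ of $u$ by $m$ are the unique solution of
$$\exists v\,\big(\mathit{Mul}_b(m,q,v)\wedge u=v+\rho\big)\wedge0\le\rho<m.$$
The case distinction on $0<m<2^b$ is quantifier-free and has length $O(b)$.

*Part 2.* The function sending $i$ to $z_i$ for $1\le i\le n$, and to $0$ otherwise, has the graph

$$\bigvee_{e=1}^n(i=e\wedge u=z_e)\ \vee\ \big((i<1\vee i>n)\wedge u=0\big).\tag{7}$$

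By (1) this formula has length $O(s)$. The same applies to $\boldsymbol r$, $\boldsymbol z'$ and $\boldsymbol r'$.

Represent a real number by the pair of its integer and fractional parts. On such pairs, the graph of addition is defined by a fixed quantifier-free formula that distinguishes whether there is a carry. The same formula defines the graphs of subtraction and halving. Hence the pair representing $T_\theta$ is a concise function of $\theta$.

Coordinate $i$ of $\mu=\mu(T_\theta)$ equals $\nu'_i$ for $0\le i\le n$, and $\nu_{i-n-1}+T_\theta$ for $n<i\le k$. So $\mathrm{frac}(\mu_i)$ and $g=\lfloor\mu_i-\mu_j\rfloor$ are concise functions of $\theta,i,j$. This handles (Q1). For (Q2), we have $g\in a+d\mathbb N$ if and only if
$$g=a\ \vee\ \big(g>a\wedge d>0\wedge(g-a)\bmod d=0\big),$$
which is concise by part 1 because $d<2^s$. Finally, the range conditions on the arguments are quantifier-free and have length $O(s)$. ∎

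### C. Verification of Example 1

Consider a run from $\langle\ell_0,\boldsymbol0\rangle$ that reaches $\ell_3$. It first enters $\ell_1$ at an integer time $m\in\{1,\dots,K-1\}$, with $x_1=x_3=m$ and $x_2=0$. From then until it enters $\ell_3$, neither $x_1$ nor $x_2$ may exceed $K$, and $x_3$ may not exceed $K+1$ in $\ell_1$. Otherwise the last edge would be disabled forever. So $x_1$ is reset at the multiples of $K$, and $x_2$ at the times congruent to $m$ modulo $K$.

Suppose that $x_3=0$ at a time $t_0$ that is a multiple of $K$, as holds for $t_0=0$. Until it moves to $\ell_3$, the run is forced to proceed as follows.

- At time $t_0+jK+j$, for $1\le j<m$, we have $x_3=K+1$ and $x_2=K+j-m\in(0,K)$. The run takes the loop resetting $x_3$.
- At time $t_0+mK+m$ we have $x_3=K+1$ and $x_2\in\{0,K\}$. That loop is disabled, so the run moves to $\ell_2$.
- At time $t_0+(m+1)K$ the run returns to $\ell_1$ with $x_1=x_3=0$, and the pattern repeats.

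This behaviour is a legal run for every $m\in\{1,\dots,K-1\}$. It is in $\ell_1$ with $x_1=K$ at time $tK$ exactly when $m+1$ does not divide $t$, and at those times the edge to $\ell_3$ is enabled.

Reaching $\langle\ell_3,(0,0,0,tK)\rangle$ means taking that edge at time $tK$. This is therefore possible if and only if some element of $\{2,\dots,K\}$ does not divide $t$. ∎
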